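# Lower Bounds for State Estimation of Nonlinear Networks with Contracting Local Observers

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how accurately each node of a coupled nonlinear network can be estimated under Gaussian noise, when every node has a local observer that contracts at rate $\rho<1$. The usual analysis treats the nonlinearity as a norm-bounded uncertainty and allows neighboring errors to be perfectly correlated. In the worst case over node models, the resulting bound is shown to be nearly unimprovable. On every network with nonnegative weights, a spanning tree and a finite bound, known smooth node functions force every estimator to incur a fraction arbitrarily close to $\rho^4$ of the bound, at all nodes at once. These functions depend on the node and on the network. Consequently, the worst-case error is bounded over a family of such networks exactly when the Katz centralities are bounded. A second construction places one fixed, weakly nonlinear node on stars whose coupling matrices have a fixed, arbitrarily small spectral norm. The optimal error at the hub then grows linearly with the number of nodes, while the extended Kalman covariance and the posterior Cramér–Rao bound stay bounded.

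## I. Introduction

In a complex network, the estimation error of one node enters the predictions of its neighbors. With nonlinear nodes, the joint distribution of these errors is intractable, so estimators are designed and certified through upper bounds. It is natural to ask how much of such a bound is caused by the analysis and how much by the network. Earlier work bears on this question from two sides.

The first side provides guarantees. Variance-constrained estimators [2], [3] absorb the linearization error into a norm-bounded term, and the non-augmented design in [3] also eliminates cross-covariances by Young's inequality. Duan, Wang, Duan and Chen [1] regard these bounds as overly conservative. They model nonlinearity and uncertainty together and derive a boundedness criterion that restricts the coupling weights to order $1/N$ in a network of $N$ nodes. Small-gain theory [4] suggests using a spectral condition instead. Karvonen et al. [5] bound the errors of many nonlinear filters under a contraction hypothesis, and also report that their bounds appear very conservative. Dimension-free approximation results are available under weak interaction [6], [7]. None of these results shows that a large error is unavoidable.

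The second side provides obstructions. The standard tool is the posterior Cramér–Rao bound [8], which, as shown below, can miss the true error by a factor of order $N$. The closest earlier work is that of Rebeschini and van Handel [10]. Extending an example of Blackwell [9], they observe noisy products of independent signs on an infinite lattice and prove that the filter is unstable at low noise. Their sign symmetry is also used here. Their states are binary, however, so the error at a site cannot grow.

This paper considers the model of [1], with Gaussian noise, linear coupling and linear measurements. The difficulty is that a contracting observer appears to forbid any unobserved signal from persisting or spreading. The constructions avoid this restriction by a form of one-time pad [11]. A node multiplies a hidden sign by fresh process noise, passes the product through a measured state, and then recovers the sign with a delayed copy of that noise. The observer still contracts, yet the network comes to share a sign that no measurement reveals.

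There are three contributions.

1. For nonnegative weights and any graph with a spanning tree, the worst-case mean-square error (MSE) of the optimal centralized filter is determined at every node within the factor $\rho^4$. The factor tends to one under fast sampling. The worst case ranges over node-dependent models of any dimension, and dimension five costs only a further factor $2/\pi$.
2. On these networks, bounded Katz centrality is necessary and sufficient for a size-independent worst-case MSE. This identifies how far the coupling condition of [1] can be relaxed while keeping such a guarantee.
3. One fixed seven-dimensional node gives an error of order $N$ on stars with arbitrarily small spectral norm. Linear nodes on the same stars have bounded error.

Section II formulates the problems, Section III states the results, and Section IV evaluates them on three topologies. Section V concludes, and the appendices contain the main proofs.

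## II. Preliminaries and Problem Statement

### A. Notations and Useful Lemmas

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\operatorname{sr}(\cdot)$ the spectral radius, and $\operatorname{Lip}(\cdot)$ the Lipschitz constant. The all-ones vector is $\mathbf 1$, and $u_{\max}$ is the largest entry of $u$. Vector inequalities and absolute values are entrywise, and $\operatorname{sgn}0=1$. In every dimension, let

$$S(x)=x/\sqrt{1+\|x\|^2}.$$

This map is smooth, odd and $1$-Lipschitz, with $\|S(x)\|\le\min\{1,\|x\|\}$.

**Lemma 1.** Let $\rho\in(0,1)$, let $W=[w_{ij}]$ have nonnegative entries, and suppose that $M=\rho I+W$ satisfies $\operatorname{sr}(M)<1$. Then

$$r_i=T_i(r):=\sqrt{\rho^2r_i^2+1}+\sum_jw_{ij}r_j,\qquad i=1,\dots,N,\tag{1}$$

has a unique nonnegative solution, and $T^k(u)\to r$ for all $u\ge0$. Moreover, $\kappa=(I-M)^{-1}\mathbf 1$ satisfies

$$r\le\kappa,\qquad \kappa_{\max}\le2r_{\max}^2 .$$

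*Proof.* One has $|T(u)-T(u')|\le M|u-u'|$ and $M\kappa=\kappa-\mathbf 1\le(1-1/\kappa_{\max})\kappa$. So $T$ is a contraction in the norm $\max_i|u_i|/\kappa_i$. By (1),

$$[(I-M)r]_i=\Big(\sqrt{\rho^2r_i^2+1}+\rho r_i\Big)^{-1}\in\big[1/(2r_i),\,1\big].$$

Multiplying by the nonnegative matrix $(I-M)^{-1}$ gives $\kappa/(2r_{\max})\le r\le\kappa$. ∎

Up to normalization, $\kappa_i$ is the Katz centrality [12] of node $i$.

**Lemma 2.** Let $Z$ be square integrable, and let $(Z,Y)$ and $(-Z,Y)$ have the same law. Then $\mathbb E(Z-\hat Z(Y))^2\ge\mathbb EZ^2$ for every measurable $\hat Z$.

*Proof.* The hypothesis gives $\mathbb E[Z\mid Y]=0$. ∎

**Lemma 3** (Efron–Stein, see [13]). Let $X$ be a square-integrable vector function of finitely many independent variables. Let $X^{(l)}$ result from replacing the $l$-th variable by an independent copy. Then

$$\mathbb E\|X-\mathbb EX\|^2\le\tfrac12\sum_l\mathbb E\|X-X^{(l)}\|^2 .$$

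### B. Problem Statement

Consider the network

$$x_{k+1,i}=f_i(x_{k,i})+\sum_jw_{ij}Gx_{k,j}+\omega_{k,i},\qquad y_{k,i}=H_ix_{k,i}+\nu_{k,i},\tag{2}$$

with $x_{k,i}\in\mathbb R^n$, $w_{ij}\ge0$ and $w_{ii}=0$. The functions $f_i$ are known, smooth and globally Lipschitz. The noises are centered Gaussian with covariances $Q_i>0$ and $R_i>0$. The initial states are square integrable, and all initial states and noises are mutually independent.

This is the model of [1] with $w_{ij}=a\pi_{ij}$, the self-coupling absorbed into $f_i$, and the node functions allowed to differ. The parametric uncertainty is set to zero, so the lower bounds also hold for every uncertainty set containing zero.

The basic distributed estimator structure in [1]–[3], taken here with constant gains and deterministic initial estimates, is

$$\begin{aligned}\bar x_{k+1,i}&=f_i(\hat x_{k,i})+\sum_jw_{ij}G\hat x_{k,j},\\ \hat x_{k+1,i}&=\bar x_{k+1,i}+K_i(y_{k+1,i}-H_i\bar x_{k+1,i}).\end{aligned}\tag{3}$$

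For $\rho\in(0,1)$, call the model *$\rho$-admissible* if there are gains $K_i$ such that $C_i=I-K_iH_i$ satisfies

$$\operatorname{Lip}(C_if_i)\le\rho,\qquad\|C_iG\|\le1,\qquad\operatorname{Tr}(C_iQ_iC_i^T+K_iR_iK_i^T)\le1.\tag{4}$$

The first condition says that each local observer contracts. The other two are normalizations. A factor in $G$ can be moved into $W$. Scaling all states and noises by $\sigma$ replaces $f_i(x)$ by $\sigma f_i(x/\sigma)$, preserves Lipschitz constants, and multiplies every MSE by $\sigma^2$.

For given $\rho$ and $W$, the worst-case error of the optimal centralized filter is

$$V_i=\sup\ \limsup_{k\to\infty}\ \mathbb E\big\|x_{k,i}-\mathbb E[x_{k,i}\mid y_0,\dots,y_k]\big\|^2 .$$

Here $y_k$ collects the measurements of all nodes, and the supremum is over $\rho$-admissible models of all dimensions.

In terms of the bounds used in its proof, the criterion of [1, Theorem 3] has the form

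$$\rho+\sqrt{N(N-1)}\,\max_{i,j}w_{ij}<1.\tag{5}$$

**Problem 1:** How much smaller is $V_i$ than the bound obtained for (3) by treating the nonlinearity as an uncertainty and discarding cross-covariances?

**Problem 2:** How far can (5) be relaxed while the error of each node stays bounded independently of $N$?

## III. Main Results

### A. Upper Bounds and Linear Benchmarks

The first theorem collects the bounds used for comparison. Its arguments are standard, in the spirit of [4], [5]. Define

$$\ell_i^2=\sum_{t\ge0}\sum_j[M^t]_{ij}^2 .$$

If $\|M\|<1$, then $\ell_i^2\le1/(1-\|M\|^2)$, whatever the size of the network.

**Theorem 1.** If $\rho+\operatorname{sr}(W)\ge1$, then $V_i=\infty$ for some $i$. Otherwise, the following statements hold for every $\rho$-admissible model.

1. Estimator (3) satisfies $\limsup_k\mathbb E\|x_{k,i}-\hat x_{k,i}\|^2\le r_i^2$.
2. If the $f_i$ are affine, possibly with deterministic time variation subject to (4), the bound improves to $\ell_i^2$. The optimal filter of some linear admissible model has exactly this limiting error.
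3. If (4) holds with all $K_i=0$, the optimal filter has limiting error at most $\ell_i^2$, even for nonlinear $f_i$.

Appendix A contains the proof. Parts 2 and 3 show that exceeding $\ell_i^2$ requires both a nonlinearity and an observer that relies on its measurements.

### B. A Matching Lower Bound

**Assumption 1.** The graph with an edge $j\to i$ whenever $w_{ij}>0$ has a spanning tree. That is, all nodes are reachable from some node.

Let $\mu_m=\mathbb E\|\xi\|$ for $\xi\sim\mathcal N(0,I_m/m)$. Then $\mu_1^2=2/\pi$. Since $\mathbb E\|\xi\|^2=1$ and $\mathbb E\|\xi\|^4=1+2/m$, Hölder's inequality gives $\mu_m^2\ge m/(m+2)$.

**Theorem 2.** Suppose that Assumption 1 holds and $\rho+\operatorname{sr}(W)<1$. For every $m\ge1$ and $\epsilon\in(0,1)$, there is a time-invariant $\rho$-admissible model with $n=3m+2$ and $x_0=0$ in which every estimator satisfies

$$\liminf_{k\to\infty}\mathbb E\|x_{k,i}-\hat x_{k,i}\|^2\ge(1-\epsilon)\mu_m^2\rho^4r_i^2,\qquad i=1,\dots,N.$$

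This holds even if the estimator uses all past and future measurements of all nodes. Consequently,

$$\rho^4r_i^2\le V_i\le r_i^2.\tag{6}$$

The construction is given in Appendix B. Combining (6) with Lemma 1 answers Problem 2.

**Corollary 1.** Under the hypotheses of Theorem 2,

$$\tfrac12\rho^4\kappa_{\max}\le\max_iV_i\le\kappa_{\max}^2 .$$

For fixed $\rho$, the worst-case node errors are therefore uniformly bounded over a family of such networks if and only if $\kappa_{\max}$ is uniformly bounded.

**Remark 1.** Inequality (6) answers Problem 1. Centralization, exact use of the nonlinearity and knowledge of all cross-covariances together improve the worst-case guarantee by at most the factor $\rho^{-4}$. If $\rho=1-O(h)$ for a sampling period $h$, this factor is $1+O(h)$, uniformly over the networks. The statement concerns the class (4), and a particular model may allow much smaller errors.

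**Remark 2.** Assumption 1 cannot simply be dropped. Let $N-1$ leaves, which receive no coupling, feed a hub with weights $(N-1)^{-1/2}$. Then $r_{\rm hub}^2\ge N-1$. If each leaf uses its own conditional mean, the leaf errors are independent and centered, so their weighted sum has bounded variance. Running (3) at the hub then gives an error bounded independently of $N$.

### C. A Fixed Node with Error of Order $N$

The models in Theorem 2 depend on the network, and their measured coordinates have large derivatives and large process noise. The next theorem shows that growth with $N$ also occurs for identical nodes with all parameters fixed.

**Theorem 3.** For every $\epsilon\in(0,1/4]$, there are a $2\epsilon$-admissible node model $(f,G,H,Q,R,K)$ with $n=7$ and a constant $c>0$, both independent of $N$, with the following properties.

1. One can write $f(x)=Fx+\phi(x)$, where $F$ is nonsingular, $(F,H)$ is observable, $\|(I-KH)F\|\le\epsilon$ and $\operatorname{Lip}(\phi)\le\epsilon$.
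2. Place this node on the undirected star with $N\ge2$ nodes, hub $1$, weights $\epsilon/\sqrt{N-1}$ and $x_0=0$. Then $\|W\|=\epsilon$, and every estimator satisfies

$$\mathbb E\|x_{k,1}-\hat x_{k,1}\|^2\ge cN\qquad\text{for all }k\ge k_0,$$

where $k_0=O(\log N)$.

Appendix C contains the proof. The order $N$ is the largest possible here, because $\|M\|\le3/4$ gives $r_1^2\le\|\kappa\|^2\le16N$. Part 1 has the form used in [1, Theorem 3], namely a constant observable pair with a norm-bounded remainder. Observability of every Jacobian of $f$ is not claimed.

**Remark 3.** Linearization does not detect this error. Along any sequence of linearization points, the linearized network satisfies (4). By the proof of part 2 of Theorem 1, its Kalman covariance, started from zero, has trace at most $\ell_i^2\le16/7$ at every node and time. The centralized extended Kalman filter therefore reports an error below $3$ on every sample path.

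The posterior Cramér–Rao bound [8] is also below $3$. Indeed, the Fisher information of $(x_1,\dots,x_k)$ is $\mathbb E\mathcal J$, where $\mathcal J$ is the information matrix of the model linearized along the true trajectory. Convexity of the matrix inverse gives $(\mathbb E\mathcal J)^{-1}\preceq\mathbb E(\mathcal J^{-1})$, and the last diagonal block of $\mathcal J^{-1}$ is one of the Kalman covariances just bounded.

## IV. Examples

The following values are obtained from the formulas above.

**Part 1: stars.** With $L=N-1$ leaves and weight $w$, all $V_i$ are finite exactly when $w<(1-\rho)/\sqrt L$. In this range,

$$\kappa_{\max}=\frac{1-\rho+Lw}{(1-\rho)^2-Lw^2}.$$

By Corollary 1, the worst-case errors remain bounded as $N\to\infty$ exactly when $w=O(1/N)$. The order in (5) is thus necessary for nonlinear nodes, although linear nodes tolerate order $1/\sqrt N$.

**Part 2: complete graphs.** With $w_{ij}=w/(N-1)$ for $i\neq j$,

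$$r_i^2=\frac1{(1-w)^2-\rho^2},\qquad\ell_i^2=\frac{1/N}{1-(\rho+w)^2}+\frac{1-1/N}{1-\big(\rho-\frac w{N-1}\big)^2}.$$

Take $N=100$, $\rho=0.9$ and $w=0.099$, so that (5) holds. The worst linear model has error about $10.2$ at each node, whereas $364\le V_i\le556$. The separation is therefore not confined to hubs.

**Part 3: trees.** Consider the complete undirected $\Delta$-ary tree of depth $D$ with weights $\epsilon/(2\sqrt\Delta)$, where $\epsilon<1-\rho$. Then $\|W\|\le\epsilon$, so $\ell_i$ is bounded, while (1) gives $r_{\rm root}^2\ge(\epsilon^2\Delta/4)^D$. For fixed $\Delta>4/\epsilon^2$, the worst-case error grows as a power of $N$ although the degrees are bounded.

## V. Conclusions

For networks with nonnegative weights, a spanning tree and contracting local observers, the worst-case optimal error of each node is given by (1) within the factor $\rho^4$. Known nonlinearities can create the correlations that norm-bounded analysis guards against, and can hide them from every estimator. The spectral radius decides whether the worst-case errors are finite, and Katz centrality decides whether they are bounded independently of the network size. The exact value within (6) remains open.

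## Appendix A: Proof of Theorem 1

Let $\operatorname{sr}(M)=\rho+\operatorname{sr}(W)<1$. The error $e_{k,i}=x_{k,i}-\hat x_{k,i}$ obeys

$$e_{k+1,i}=C_i[f_i(x_{k,i})-f_i(\hat x_{k,i})]+\sum_jw_{ij}C_iGe_{k,j}+n_{k,i},\tag{7}$$

where $n_{k,i}=C_i\omega_{k,i}-K_i\nu_{k+1,i}$. The $n_{k,i}$ are independent and centered, with $\mathbb E\|n_{k,i}\|^2\le1$. Each is independent of the other terms in its equation.

**Part 1.** For $d_{k,i}=(\mathbb E\|e_{k,i}\|^2)^{1/2}$, Minkowski's inequality gives

$$d_{k+1,i}\le\sqrt{(\rho d_{k,i}+[Wd_k]_i)^2+1}\le T_i(d_k).$$

Since $T$ is monotone on nonnegative vectors, $d_k\le T^k(d_0)\to r$.

**Part 2.** For affine nodes, (7) is linear with deterministic coefficients. The coefficient of $n_{k-1-t,j}$ in $e_{k,i}$ has norm at most $[M^t]_{ij}$, and the contribution of $e_0$ tends to zero. Adding the variances gives $\ell_i^2$.

Now take $n=1$, $f_i(x)=\rho x$, $G=Q_i=R_i=1$, $H_i=K_i=0$ and $x_0=0$. The optimal error at step $k$ is $\sum_{t<k}\sum_j[M^t]_{ij}^2$, which tends to $\ell_i^2$. If instead $\operatorname{sr}(M)\ge1$, the sum of these errors over $i$ is at least $k$. This proves the first assertion of the theorem.

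**Part 3.** When $K_i=0$, replacing $\omega_{k-1-t,j}$ by $\omega'$ changes $x_{k,i}$ by at most $[M^t]_{ij}\|\omega_{k-1-t,j}-\omega'\|$. The effect of replacing $x_0$ tends to zero in mean square. Since $\operatorname{Tr}Q_j\le1$, Lemma 3 bounds the limiting error of the estimate $\mathbb Ex_{k,i}$ by $\ell_i^2$. ∎

## Appendix B: Proof of Theorem 2

Let node $1$ be the root of a spanning tree. Set

$$\alpha_i=\frac{\rho r_i}{\sqrt{\rho^2r_i^2+1}},\qquad\beta_i=\frac1{\sqrt{\rho^2r_i^2+1}},\qquad\tilde M=\rho\operatorname{diag}(\alpha)+W.$$

Then $\alpha_i^2+\beta_i^2=1$, and (1) reads $r=\tilde Mr+\beta$. Since $0\le\tilde M\le M$ entrywise,

$$r=\sum_{t\ge0}\tilde M^t\beta.\tag{8}$$

**Part 1: the model.** Fix $\delta\in(0,1)$. The node state is $(\xi,\eta,p,s,z)$, with $\xi,\eta,p\in\mathbb R^m$ and $s,z\in\mathbb R$. Define

$$v(\eta,p)=(1-\delta)\big\langle\delta^{-1}S(\delta\eta),\,S(\delta^2p)\big\rangle,\qquad v_{k,i}=v(\eta_{k,i},p_{k,i}).$$

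Put $b_{k,1}=v_{k,1}$, and $b_{k,i}=s_{k,i}$ for $i\ne1$. With each $g$ denoting a new independent standard Gaussian of the appropriate dimension, let $x_0=0$ and

$$\begin{aligned}
\xi_{k+1,i}&=m^{-1/2}g,\\
\eta_{k+1,i}&=\rho\xi_{k,i}+\delta g,\\
p_{k+1,i}&=\delta^{-4}S(b_{k,i})S(\xi_{k,i})+\delta^{-2}g,\\
s_{k+1,i}&=1_{\{i=1\}}\rho\sqrt\delta\,v_{k,i}+\textstyle\sum_jw_{ij}s_{k,j}+\delta g,\\
z_{k+1,i}&=\rho(\alpha_iz_{k,i}+\beta_iv_{k,i})+\textstyle\sum_jw_{ij}z_{k,j}+\delta g,\\
y_{k,i}&=p_{k,i}+\delta g.
\end{aligned}\tag{9}$$

Here $\xi$ is the key and $\eta$ its delayed copy. The coordinate $p$ encodes the sign of $b$, and $v$ decodes it. The root recycles its own sign, $s$ broadcasts that sign, and $z$ accumulates the aligned contributions.

This is a model of the form (2), with $G$ the orthogonal projection onto $(s,z)$. Its nonlinear terms are products of bounded smooth Lipschitz functions.

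Take $K_i=H_i^T$, so that $C_i$ sets the coordinate $p$ to zero. Then $\|C_iG\|=1$. The gradients of $v$ in $\eta$ and $p$ have norms at most $1-\delta$ and $(1-\delta)\delta$. Hence

$$(1+\delta)\operatorname{Lip}(v)^2\le(1+\delta)(1-\delta)^2(1+\delta^2)\le1.$$

Writing $\mathrm d$ for the increment between two states, Cauchy–Schwarz gives

$$\|C_i\,\mathrm df_i\|^2\le\rho^2\big(\|\mathrm d\xi\|^2+(\mathrm dz)^2+(1+\delta)(\mathrm dv)^2\big)\le\rho^2\|\mathrm dx\|^2.$$

The trace in (4) equals $1+(2m+2)\delta^2$. The model therefore becomes admissible after a rescaling whose factor tends to one as $\delta\to0$.

Let $J$ negate $(\xi,\eta,s,z)$ and fix $p$. It negates $v$ and $b$, so $f_i(Jx)=Jf_i(x)$. Also $GJ=JG$ and $H_iJ=H_i$. Replacing every $\omega_{k,i}$ by $J\omega_{k,i}$ preserves the law of the noise, negates every $z_{k,i}$ and leaves all measurements unchanged. By Lemma 2, every estimator satisfies

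$$\mathbb E\|x_{k,i}-\hat x_{k,i}\|^2\ge\mathbb Ez_{k,i}^2.\tag{10}$$

**Part 2: one encoding step.** Since $|v(\eta,p)|\le\|\eta\|$,

$$\mathbb E|v_{k,i}|\le1+\sqrt m\qquad\text{for all }k,i,\delta.\tag{11}$$

For $k\ge1$, one has $v_{k+1,i}=\Gamma_\delta(b_{k,i})$, where

$$\Gamma_\delta(b)=\big\langle\bar\eta_\delta,\,S(\delta^{-2}S(b)S(\xi)+g)\big\rangle,\qquad\bar\eta_\delta=\tfrac{1-\delta}{\delta}S\big(\delta(\rho\xi+\delta g')\big).$$

Here $\xi=\xi_{k,i}$, $g$ and $g'$ are independent of each other and of $b_{k,i}$. Their laws do not depend on $k$ or $\delta$. Dominated convergence gives $\mathbb E\|\bar\eta_\delta-\rho\xi\|\to0$ as $\delta\to0$.

Split $g$ into its coordinate $g_\parallel$ along $\xi$ and its orthogonal part $g_\perp$. Given $\xi$, the variable $g_\parallel$ is standard Gaussian. Put

$$\chi=\delta^{-2}S(b)\|S(\xi)\|+g_\parallel,\qquad\Theta=\frac{\chi}{\sqrt{1+\chi^2+\|g_\perp\|^2}}.$$

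Then $\big|\Gamma_\delta(b)-\rho\|\xi\|\Theta\big|\le\|\bar\eta_\delta-\rho\xi\|$ for all $b$.

If $|b|\ge\delta$, then $\chi\operatorname{sgn}b\ge\|S(\xi)\|/(\sqrt2\delta)-\|g\|$, which tends to infinity almost surely. Dominated convergence yields

$$\lim_{\delta\to0}\ \sup_{|b|\ge\delta}\ \mathbb E\big|\Gamma_\delta(b)-\rho\|\xi\|\operatorname{sgn}b\big|=0.\tag{12}$$

For arbitrary $b$ and $\gamma\in(0,1)$, the event $|\chi|<\gamma$ has probability at most $\gamma$. Outside this event,

$$|\Gamma_\delta(b)|\ge\frac{\rho\gamma\|\xi\|}{\sqrt{2+\|g\|^2}}-\|\bar\eta_\delta-\rho\xi\|.$$

The first term is almost surely positive and does not involve $b$ or $\delta$. Letting $\delta\to0$ and then $\gamma\to0$ gives

$$\lim_{\delta\to0}\ \sup_b\ \mathbb P(|\Gamma_\delta(b)|<\delta)=0.\tag{13}$$

**Part 3: all nodes share a sign.** Write $X_k\approx Y_k$ if $\lim_{\delta\to0}\limsup_k\mathbb E|X_k-Y_k|=0$. Call events $A_k$ *likely* if $\lim_{\delta\to0}\liminf_k\mathbb P(A_k)=1$. Three facts will be used.

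(a) If $|b_{k,i}|\ge\delta$ is likely, then $v_{k+1,i}\approx\rho\|\xi_{k,i}\|\operatorname{sgn}b_{k,i}$. This follows by conditioning on $b_{k,i}$ and using (12). For $|b|<\delta$, the conditional mean of the absolute difference is at most $2+\sqrt m$.

(b) If $X_k\approx Y_k$ and $Y_k\ge c\|\xi_{k-t,1}\|$ for fixed $c>0$ and $t$, then $X_k\ge\sqrt\delta$ is likely. Indeed, for $\gamma\ge\sqrt\delta$ and large $k$, the complement has probability at most $\mathbb P(c\|\xi\|<2\gamma)+\mathbb E|X_k-Y_k|/\gamma$. Let $k\to\infty$, $\delta\to0$ and $\gamma\to0$ in turn.

(c) Within $\approx$, a sign multiplying $\|\xi_{k,i}\|$ may be replaced by another sign that is likely equal to it. This follows from Cauchy–Schwarz.

Let $\varsigma_k=\operatorname{sgn}v_{k,1}$. By (13), $|b_{k,1}|\ge\delta$ is likely, so (a) gives $\varsigma_kv_{k+1,1}\approx\rho\|\xi_{k,1}\|$. By (b), $\varsigma_{k+1}=\varsigma_k$ is likely. Hence $\varsigma_{k-t}=\varsigma_k$ is likely for every fixed $t$. By (c), the relation

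$$\varsigma_kv_{k-1-t,i}\approx\rho\|\xi_{k-2-t,i}\|\qquad\text{for every fixed }t\ge0\tag{14}$$

holds for $i=1$.

Now let $i\ne1$. Solving the recursion for $s$ gives

$$\delta^{-1/2}s_{k,i}=\rho\sum_{t=0}^{k-1}[W^t]_{i1}v_{k-1-t,1}+\text{a remainder},$$

and the remainder has $L^1$ norm $O(\sqrt\delta)$, uniformly in $k$. Since $\sum_tW^t$ converges, (11) controls the tail of the sum uniformly in $k$ and $\delta$. So (14) for the root can be applied term by term:

$$\delta^{-1/2}\varsigma_ks_{k,i}\approx\rho^2\sum_{t=0}^{k-2}[W^t]_{i1}\|\xi_{k-2-t,1}\|.$$

All coefficients are nonnegative, and one is positive by Assumption 1. By (b), $\varsigma_ks_{k,i}\ge\delta$ is likely. Facts (a) and (c) now give (14) for every $i$.

**Part 4: accumulation.** The vector $z_k=(z_{k,i})_i$ satisfies

$$z_{k+1}=\tilde Mz_k+\rho\operatorname{diag}(\beta)v_k+\delta g.$$

The same termwise argument gives

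$$\varsigma_kz_{k,i}\approx\rho^2\sum_{t=0}^{k-2}\sum_j[\tilde M^t]_{ij}\beta_j\|\xi_{k-2-t,j}\|.$$

By (8), the mean of the right side tends to $\rho^2\mu_mr_i$. Since $\mathbb Ez_{k,i}^2\ge(\mathbb E\varsigma_kz_{k,i})^2$,

$$\liminf_{\delta\to0}\ \liminf_{k\to\infty}\ \mathbb Ez_{k,i}^2\ge\rho^4\mu_m^2r_i^2.$$

There are finitely many nodes, so one sufficiently small $\delta$ works for all of them. Together with (10) and the rescaling, this proves the first assertion. Letting $\epsilon\to0$ and $m\to\infty$ gives the lower bound in (6), and Theorem 1 gives the upper bound. ∎

## Appendix C: Proof of Theorem 3

**Part 1: the node.** Put $\theta=\epsilon/2$. A parameter $\tau\in(0,1]$, depending only on $\epsilon$, is chosen below. The state is $(\xi,s,\eta,q,\zeta,p,u)\in\mathbb R^7$, and node $i$ receives the input $h_{k,i}=2^{-1/2}\sum_jw_{ij}u_{k,j}$. With fresh independent standard Gaussians $g_1,\dots,g_7$ at each node and step, let

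$$\begin{aligned}
\xi^+&=h+g_1,& s^+&=h+\tau g_2,\\
\eta^+&=\theta\xi+g_3,& q^+&=\theta\tau[S(\xi)S(s/\tau)+g_4],\\
\zeta^+&=\theta\eta+g_5,& p^+&=q/(\theta\tau)+g_6,\\
u^+&=\theta\zeta+\theta S(\zeta)S(p)+g_7.
\end{aligned}$$

The matrix $H$ selects $(q,p)$, with $R=I_2$ and $K=H^T$. Then $C=I-KH$ is an orthogonal projection and $\|CG\|=1$.

Write $f(x)=F_0x+\phi_0(x)$, where $\phi_0$ consists of the two products. Then $\|CF_0\|=\theta$. The products depend on disjoint variables, and each has gradient of norm at most $\sqrt2\theta$. So $\operatorname{Lip}(\phi_0)\le\sqrt2\theta$.

Nonsingular matrices $F$ with $(F,H)$ observable are dense. Choose one with $\|F-F_0\|\le\theta/2$ and put $\phi(x)=f(x)-Fx$. Then $\|CF\|\le\epsilon$, $\operatorname{Lip}(\phi)\le\epsilon$ and $\operatorname{Lip}(Cf)\le2\epsilon$. A rescaling independent of $N$ enforces the trace condition in (4) and only changes $c$.

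Negating $(\xi,s,\eta,\zeta,u)$ at all nodes is a symmetry that fixes the measurements, as in Appendix B. By Lemma 2, it suffices to bound $\mathbb EX_k^2$ from below, where $X_k=u_{k,1}$.

**Part 2: the response of a node.** Following the equations for four steps gives $u_{k+4,i}=U(h_{k,i})$, where

$$\begin{gathered}U(h)=\theta\zeta+\theta S(\zeta)S(p)+g_7,\qquad\xi=h+g_1,\\ \zeta=\theta^2\xi+\theta g_3+g_5,\qquad p=S(\xi)S(h/\tau+g_2)+g_4+g_6.\end{gathered}$$

These seven Gaussians are independent across nodes and independent of $\mathcal F_k$, the history of the states up to step $k$. For all $h$,

$$\big(\mathbb E(U(h)-\theta^3h)^2\big)^{1/2}\le\sqrt{1+\theta^2+\theta^4+\theta^6}+\theta\le2.\tag{15}$$

Define

$$A(a)=\mathbb ES(\theta^2a+\theta g_3+g_5),\qquad B(a)=\mathbb ES(a+g_4+g_6).$$

Both functions are odd, have positive continuous derivatives, and do not involve $\tau$. Conditioning on $g_1$ and $g_2$ gives

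$$\mathbb EU(h)=\theta^3h+\theta\,\mathbb E\Lambda(h+g_1,h/\tau),\qquad\Lambda(a,t)=A(a)\,\mathbb EB\big(S(a)S(t+g_2)\big).$$

Oddness gives $\Lambda(a,0)=0$. Moreover,

$$\partial_t\Lambda(a,t)=A(a)S(a)\,\mathbb E\big[B'(S(a)S(t+g_2))\,S'(t+g_2)\big]\ge0.$$

For $|a|\ge1$ and $t\in[0,1]$, this derivative is at least

$$c_1=A(1)S(1)\min_{[-1,1]}B'\ \min_{t\in[0,1]}\mathbb ES'(t+g_2)>0.$$

Also $\mathbb P(|h+g_1|\ge1)\ge\mathbb P(|g_1|\ge1)>1/4$, and $\mathbb EU(h)$ is odd in $h$. With $c_2=\theta c_1/4$, which does not depend on $\tau$, it follows that

$$|\mathbb EU(h)|\ge c_2\min\{|h|/\tau,\,1\}.\tag{16}$$

**Part 3: growth at the hub.** Let $L=N-1$ and $\lambda=\epsilon/\sqrt2$. At step $k$, every leaf has input $\lambda X_k/\sqrt L$. Given $\mathcal F_k$, the leaf outputs at step $k+4$ are independent, and each has variance at most $4$ by (15). The hub then has input $\lambda L^{-1/2}\sum_{j\ne1}u_{k+4,j}$. Applying (15) at the hub gives

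$$X_{k+8}=\psi(X_k)+Z_k,\qquad\psi(x)=\theta^3\lambda\sqrt L\;\mathbb EU(\lambda x/\sqrt L),$$

with $\mathbb E[Z_k^2\mid\mathcal F_k]\le(2+2\theta^3\lambda)^2\le9$.

Choose $\tau=\min\{1,\theta^3\lambda^2c_2/4\}$ and put $c_3=\theta^3\lambda c_2/4$. By (16),

$$|\psi(x)|\ge4\min\{|x|,\,c_3\sqrt L\}.$$

Let $j_*$ be the least positive integer with $2^{j_*}>c_3\sqrt L$. For $1\le j<j_*$, on the event $|X_k|\ge2^j$, Markov's inequality gives

$$\mathbb P(|X_{k+8}|<2^{j+1}\mid\mathcal F_k)\le\mathbb P(|Z_k|>2^{j+1}\mid\mathcal F_k)\le9/4^{j+1}.$$

These bounds sum to at most $3/4$.

For every $k\ge1$, the variable $X_k$ contains an independent additive standard Gaussian, so $\mathbb P(|X_k|\ge2)>1/25$. For $k\ge8j_*$, start at step $k-8(j_*-1)$ and apply the doubling estimate $j_*-1$ times. This gives $\mathbb P(|X_k|\ge2^{j_*})\ge1/100$, and hence

$$\mathbb EX_k^2\ge c_3^2L/100\ge c_3^2N/200.$$

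Since $j_*=O(\log N)$, the theorem follows. ∎
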